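# Local Discovery of Optimal Adjustment Sets under Latent Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local causal discovery can find the adjustment set with the lowest asymptotic variance without learning the whole causal graph, but existing guarantees require that there are no latent confounders. We remove this assumption. Our algorithm, LOAD-H, allows arbitrary hidden variables and post-treatment covariates. It decides whether an effect is identifiable by adjustment, and then returns the optimal adjustment set of the true hidden-variable graph whenever one exists. It learns structure only around the treatment and then uses fewer than $4n$ further independence tests, where $n$ is the number of observed variables. An optional last step decides whether an optimal set exists. If none does, it lists the sets among which the best one always lies. We prove that this step must take exponentially many tests, even on graphs where LOAD-H finds the optimal set with $5n+O(1)$ tests. On the same graphs, every method that first learns the ancestral graph needs exponentially many.

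## 1 INTRODUCTION

A causal effect often has many valid adjustment sets, and their estimators can differ greatly in variance. Schubert, Claassen and Magliacane (2025) proved that their algorithm LOAD is sound and complete in finding the optimal set from local information. Their theorem assumes causal sufficiency, and they leave the causally insufficient case open.

Hidden variables affect every part of the problem. The parents of the treatment need not be a valid set, a directed edge may conceal a confounder, and an optimal set need not exist. Even when the graph is known, deciding whether one exists is coNP-complete (Kim et al., 2026).

We propose LOAD-H, where H stands for hidden variables. Our contributions are:

- We prove that LOAD-H is sound and complete in finding optimal adjustment sets under arbitrary latent confounding (Thm. 4.1).
- We show that once any valid set is known, fewer than $4n$ tests reach the optimal set if there is one. This needs no graph and no sparsity (Lem. 4.5).
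- We show that certifying optimality, or learning the neighbors of the outcome, can be exponentially harder than finding the optimal set (Thm. 5.1).

## 2 PRELIMINARIES

The data come from a causal DAG $D$ with $n$ observed nodes $V$ and any number of hidden nodes, without selection bias. The treatment is $X\in V$ and the outcome is $Y\in V$. We assume the Markov and faithfulness conditions and oracle tests, so a conditional independence (CI) test $u\perp v\mid Z$ reports d-separation in $D$. Let $[D]$ be the set of all hidden-variable DAGs with the same d-separations on $V$.

A *mixed graph* has directed and bidirected edges and no directed cycle. We identify it with the DAG that has a hidden common parent in place of each bidirected edge. We write $u\ast\!\!\to v$ for an edge with an arrowhead at $v$, and $Pa, Sp, An, De$ for parents, spouses (neighbors by $\leftrightarrow$), ancestors and descendants. Every node is its own ancestor and descendant.

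A *district* is a connected component under bidirected edges. A *collider path* is a path whose interior nodes are all colliders. If $A$ is closed under ancestors and $\Delta$ is the district of $v$ in the subgraph on $A$, we set
$$mb_G(v,A)=(\Delta\cup Pa(\Delta))\setminus\{v\}.$$

A mixed graph is *ancestral* if $u\ast\!\!\to v$ implies $v\notin An(u)$. It is a *maximal ancestral graph* (MAG) if, in addition, every non-adjacent pair can be separated. The MAGs of the members of $[D]$ form a Markov equivalence class. Its partial ancestral graph (PAG) $\mathcal P$ shows the invariant edge marks and has circles elsewhere. For $U\subseteq V$, we denote the marginal MAG and PAG by $M_U$ and $\mathcal P_U$. The latter can be learned from tests within $U$.

We write $u\preceq v$ if $u$ is an ancestor of $v$ in some MAG of the class, and $\preceq_U$ for the same relation in $\mathcal P_U$. A MAG is *canonical* if all its bidirected edges are invariant. These are the loyal equivalent graphs of Zhang and Spirtes (2005). Each node $w$ has a canonical MAG $R_w$ in which every arrowhead at $w$ is invariant (App. A.1).

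The Markov blanket $MB(w)=\{v: v\not\perp w\mid V\setminus\{v,w\}\}$ consists of the nodes joined to $w$ by a collider path. Hence $B(w)=MB(w)\cup\{w\}$ contains the districts of $w$ and of its children, and the parents of these districts.

**Definition 2.1 (Visibility; Zhang, 2008b).** An edge $X\to w$ is *visible* if there is a path $q\ast\!\!\to c_1\leftrightarrow\dots\leftrightarrow c_k=X$, with $k\ge1$, such that every $c_i$ is a parent of $w$ and $q$ is not adjacent to $w$. We call the path a *witness* and $w$ a *visible child*.

A set $Z\subseteq V\setminus\{X,Y\}$ is *valid* in a DAG if $p(y\mid do(x))=\int p(y\mid x,z)p(z)\,dz$ for all positive distributions of that DAG. The effect is *adjustable* if $X\preceq Y$ and one set is valid in all members of $[D]$. If no set is valid in all members, CI tests cannot guarantee the validity of any set.

Our results hold for each of the two usual asymptotic variances $\sigma^2(Z)$:

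- In linear models, $\sigma^2(Z)$ is the least-squares variance: the residual variance of $Y$ given $X,Z$, divided by that of $X$ given $Z$.
- In nonparametric models with binary $X$, let $\pi_Z$ be the propensity score and $\tau_Z$ the conditional average effect. Then
$$\sigma^2(Z)=E\left[\frac{\mathrm{Var}(Y\mid X=1,Z)}{\pi_Z}+\frac{\mathrm{Var}(Y\mid X=0,Z)}{1-\pi_Z}\right]+\mathrm{Var}(\tau_Z).$$

**Definition 2.2 (Optimality).** A valid set $Z$ *dominates* a valid set $Z'$ if $\sigma^2(Z)\le\sigma^2(Z')$ for every distribution in the model of $D$. It is *optimal* if it dominates all valid sets. It is *admissible* if it dominates every set that dominates it.

## 3 RELATED WORK

For a known graph without hidden variables, the optimal set was characterized by Henckel et al. (2022), Rotnitzky and Smucler (2020) and Witte et al. (2020). With hidden variables, Smucler et al. (2022) gave sufficient conditions for its existence. Runge (2021) gave necessary and sufficient conditions under an information criterion, and Kim et al. (2026) did so for the nonparametric variance. All of these take the graph as input.

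For an unknown graph, local methods that reach the optimal set assume causal sufficiency. This holds for LOAD, for its extensions to background knowledge (Ahn et al., 2026; Schubert et al., 2026), and for the pruning procedure of Gupta et al. (2023, Prop. 44).

Local methods that allow hidden variables learn edge marks (Xie et al., 2024; Li et al., 2026), ancestral relations (Li et al., 2025) or some valid set (Liu et al., 2026). They give no variance guarantee. Our first two steps address the same tasks, following the blanket-by-blanket strategy of Wang et al. (2014). We prove them in full because we need a particular output and cost bound. The main advance is the optimality guarantee and its cost.

Several of our arguments build on earlier ideas. The moves of Lem. 4.3 are the confounding equivalences studied by Pearl and Paz (2014). Our shrinking operation is the pruning of Henckel et al. (2022), and iterated pruning is reviewed by Guo et al. (2022). Kim et al. (2026) add and delete variables to compare a valid set with Runge's set, which they read from the graph. They also use the two kinds of test distributions that appear in App. A.5. Hiding a separating set inside a clique, as in Thm. 5.1, is the device behind the lower bound of Franquesa Monés et al. (2026).

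## 4 METHOD

We first learn the arrowheads around the treatment and use them to find one valid set. We then improve this set without further reference to a graph.

### 4.1 Identifying the arrowheads around a target

Alg. 1 records edges and arrowheads in a graph $H$. An edge of $H$ is *plain* if it has no arrowhead.

> **Algorithm 1: LocalMarks$(w)$**
>
> Start with $H$ empty. While some unexplored node $v$ equals $w$ or is joined to $w$ by a path of plain edges:
>
> 1. *Explore* $v$: find $B(v)$, learn $\mathcal P_{B(v)}$, and add its edges at $v$, with their arrowheads, to $H$.
> 2. As long as possible, take a plain edge $b-c$ with both endpoints explored and put an arrowhead at $c$ if $H$ contains either
>    - (O1) $a\ast\!\!\to b$, with $a$ not adjacent to $c$, or
>    - (O2) $b\ast\!\!\to a\ast\!\!\to c$, with these two edges not both bidirected.
>
> Return the edges of $H$ at $w$.

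Two propagation rules suffice because invariant bidirected edges can be seen locally.

**Lemma 4.1.** *Let $\Delta$ be a district of a canonical MAG $R$, and let $U\supseteq\Delta\cup Pa_R(\Delta)$. Every bidirected edge of $R$ within $\Delta$ is bidirected in $\mathcal P_U$.*

Let $\mathcal R(w)$ be the set of nodes reachable from $w$ by steps from $v$ to $v'$ such that $v\circ\!\!-\!\!\circ v'$ in $\mathcal P_{B(v)}$.

**Lemma 4.2.** *LocalMarks$(w)$ returns exactly the edges of $\mathcal P$ at $w$, with exactly their arrowheads. It explores only nodes of $\mathcal R(w)$.*

The proofs are in Apps. A.2 and A.3.

### 4.2 Identifying a valid adjustment set

A *move* passes from $Z$ to $Z\cup\{w\}$, or back, where $w\perp X\mid Z$ or $w\perp Y\mid Z\cup\{X\}$.

**Lemma 4.3.** *Moves preserve validity. In a hidden-variable DAG with $X\in An(Y)$, any two valid sets $Z,Z'$ are connected by moves through subsets of $Z\cup Z'$.*

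For $U\supseteq B(w)$, let LocalMAG$(w,U)$ be any canonical MAG of $\mathcal P_U$ whose arrowheads at $w$ are those returned by LocalMarks$(w)$. App. A.6 shows that one exists and how to construct it.

For a MAG $M$ with $X\in An_M(Y)$, put $Z_M=mb_M(X,An_M(Y))$ and consider the condition

> **(C)** Every child of $X$ in $An_M(Y)$ is visible, and $Z_M$ contains no descendant of $X$.

A local MAG can contain edges and orientations that are absent from the true MAG. It nevertheless decides adjustability.

**Lemma 4.4.** *Let $U\supseteq B(X)$ and $R'=\mathrm{LocalMAG}(X,U)$.*

*(a) For $v\in U$, we have $X\preceq v$ iff $v\in De_{R'}(X)$.*

*(b) Suppose $Y\in U$ and $X\preceq Y$. The effect is adjustable iff (C) holds in $R'$. In that case $X\in An(Y)$ in all members of $[D]$, all of them have the same valid sets, and $Z_{R'}$ is one of these sets.*

The proofs are in Apps. A.4 and A.6.

### 4.3 From a valid set to the optimal set

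For $Z\subseteq V\setminus\{X,Y\}$, define
$$\begin{aligned}
\mathrm{Grow}(Z)&=Z\cup\{w\in V\setminus(Z\cup\{X,Y\}): w\perp X\mid Z\},\\
\mathrm{Shrink}(Z)&=\{w\in Z: w\not\perp Y\mid (Z\setminus\{w\})\cup\{X\}\},
\end{aligned}$$
and let $\Phi(Z)=\mathrm{Shrink}(\mathrm{Grow}(Z))$. Evaluating $\Phi$ takes at most $2(n-2)$ tests. A *fixed point* is a valid set with $\Phi(Z)=Z$.

**Lemma 4.5.** *Let $X\in An_D(Y)$ and let $Z$ be valid.*

*(a) $\Phi(Z)$ is valid and dominates $Z$.*

*(b) $\Phi(\Phi(Z))$ is a fixed point.*

*(c) If $Z$ is a fixed point and $Z'$ dominates $Z$, then $Z\subseteq Z'$ and $\Phi(Z')=Z$.*

The proof is in App. A.5.

### 4.4 Local Optimal Adjustments Discovery with hidden variables

> **Algorithm 2: LOAD-H$(X,Y)$**
>
> **Step 1: Determine the causal relation.** Let $R'=\mathrm{LocalMAG}(X,B(X)\cup\{Y\})$. If $Y\notin De_{R'}(X)$, return "no effect".
>
> **Step 2: Test adjustability.** If (C) fails in $R'$, return "not adjustable".
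>
> **Step 3: Optimize.** Output $Z^*=\Phi(\Phi(Z_{R'}))$.
>
> **Step 4 (optional): Certify.**
> 1. For each neighbor $w$ of $X$ whose edge in LocalMarks$(X)$ has an arrowhead only at $w$, let $N_w$ be the non-descendants of $w$ in LocalMAG$(w,B(w))$. Put $F_w=(B(w)\setminus N_w)\cup\{v\notin B(w): v\not\perp w\mid N_w\}$.
> 2. Let $F$ be the union of those $F_w$ that contain $Y$. Put $T=\mathrm{Shrink}(V\setminus(F\cup\{X\}))$.
> 3. Visit all sets reachable from $Z^*$ by moves within $T$. Output the list $\mathcal Z$ of those with $\Phi(Z)=Z$.

If the order of the two targets is unknown, we run the algorithm in both directions. Let $r=|\mathcal R(X)|$, let $m$ be the largest size of a Markov blanket of a node in $\mathcal R(X)$, and let $t=|T|$.

**Theorem 4.1.** *Under arbitrary latent confounding, LOAD-H is sound and complete in finding optimal adjustment sets:*

*(a) It returns "no effect" iff $X\notin An(Y)$ in every member of $[D]$. Otherwise it returns "not adjustable" iff no set is valid in every member of $[D]$.*

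*(b) In the remaining case, $Z^*$ is valid and admissible in $D$. If $D$ has an optimal set, then $Z^*$ is optimal and is contained in every optimal set.*

*(c) The sets in $\mathcal Z$ are valid, every valid set of $D$ is dominated by one of them, and none dominates another. An optimal set exists iff $\mathcal Z=\{Z^*\}$.*

*(d) Steps 1–3 use at most $(r+4)n+(r+1)(m+2)^2 2^m$ tests. Step 4 adds at most $m$ calls of LocalMarks and $(m+1)n+4n2^t$ tests.*

The proof is in App. A.7. By (c), for every distribution, a member of $\mathcal Z$ attains the smallest variance among all valid sets of the true graph.

**Computational complexity.** For bounded $r$ and $m$, Steps 1–3 use $O(n)$ tests, however large the optimal set and the Markov blanket of $Y$ are. LOAD runs local discovery at both targets, at every sibling of the treatment, and again at the outcome. Steps 1–3 run it only at $X$.

Lem. 4.5 accepts a valid set from any source. If causal sufficiency or background knowledge is available, more effects may be identifiable, and Step 3 can start from a set obtained under those assumptions. Without hidden variables, Eq. (1) in App. A.5 shows that a single application of $\Phi$ gives the optimal set returned by LOAD.

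## 5 THE COST OF CERTIFYING OPTIMALITY

The exponential dependence on $t$ in Step 4 cannot be avoided.

**Theorem 5.1.** *For every $n\ge6$ there is a DAG on $n$ nodes, without hidden variables and with $r=1$, $m=3$ and $t=n-4$, such that:*

*(a) Steps 1–3 of LOAD-H find its optimal set with at most $5n+400$ tests.*

*(b) Consider a deterministic algorithm that is correct on all hidden-variable DAGs with an adjustable effect. If it decides whether an optimal set exists, or if it finds the neighbors of $Y$ in the PAG, then it performs at least $2^{n-5}-1$ tests on this DAG.*

The proof is in App. A.8. In particular, learning the PAG and then applying a graphical criterion can be exponentially more expensive than Steps 1–3, whichever learner is used.

## 6 CONCLUSIONS

Optimal adjustment sets can be discovered locally under arbitrary latent confounding. Once a valid set is known, finding the optimal set takes linearly many tests, while deciding that it exists can take exponentially many. Like the theorem for LOAD, our guarantees concern oracle tests and a single treatment. We have not treated selection bias or studied finite-sample behavior.

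## A PROOFS

### A.1 Useful Results from Literature

**(F1) Separation** (Pearl, 1988; Richardson, 2003). For a set $A$ closed under ancestors in a mixed graph $G$, the augmented graph $G^a[A]$ joins two nodes if a collider path within $A$ connects them.

- We have $S\perp S'\mid Z$ iff $Z$ separates $S$ from $S'$ in $G^a[An(S\cup S'\cup Z)]$. Separation in $G^a[A]$ for a larger $A$ is therefore sufficient.
- If $v$ has no child in $A$, its neighbors in $G^a[A]$ are $mb_G(v,A)$.
- Dependence given $Z$ is equivalent to the existence of an *open walk*: one whose colliders are in $Z$ and whose other nodes are not.
- Separation is preserved by latent projection. It satisfies the semi-graphoid axioms and composition.
- It also satisfies weak transitivity: if $X\perp Y\mid Z$ and $X\perp Y\mid Z\cup\{w\}$, then $w\perp X\mid Z$ or $w\perp Y\mid Z$.

**(F2) MAGs** (Richardson and Spirtes, 2002; Spirtes and Richardson, 1997). The marginal $M_U$ has the separations and ancestral relations of $M$ on $U$, and contains all edges of $M$ within $U$. Non-adjacent nodes $u,v$ of a MAG are separated by $An(\{u,v\})\setminus\{u,v\}$. Two MAGs are equivalent iff they have the same adjacencies, the same unshielded colliders, and the same collider status at the discriminated node of every path that is discriminating in both.

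**(F3) Arrowheads** (Zhang, 2008a). The following rules are sound and derive all arrowheads of a PAG. Each puts an arrowhead at $c$ on the edge between $b$ and $c$.

- R0: $\langle b,c,a\rangle$ is an unshielded collider.
- R1: $a\ast\!\!\to b$ has been derived, and $\langle a,b,c\rangle$ is an unshielded non-collider. Conclude $b\to c$.
- R2: $b\to a\ast\!\!\to c$ or $b\ast\!\!\to a\to c$ has been derived.
- R3: $a,a'$ are non-adjacent, $\langle a,c,a'\rangle$ is a collider, and $\langle a,b,a'\rangle$ is a non-collider.
- R4: a path $q\ast\!\!\to c_1\leftrightarrow\dots\leftrightarrow c_k\leftarrow\!\!\ast\, b$ has been derived, with all $c_i\to c$ and $q$ not adjacent to $c$. Extended by $c$, it is *discriminating* for $b$. If $b$ lies in a separating set of $q$ and $c$, conclude $b\to c$. Otherwise conclude $c_k\leftrightarrow b\leftrightarrow c$.

**(F4) Canonical MAGs** (Zhang, 2008a, Thm. 2 and appendices). The $\circ\!\!-\!\!\circ$ edges of a PAG form a chordal graph, whose components we call *buckets*. No edge within a bucket has an arrowhead. If $v,v'$ share a bucket, then $a\ast\!\!\to v$ iff $a\ast\!\!\to v'$, and $a\leftrightarrow v$ iff $a\leftrightarrow v'$.

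The canonical MAGs are exactly the graphs obtained by making every edge with one arrowhead directed, and orienting the buckets acyclically without unshielded colliders. Maximum cardinality search gives such an orientation starting from any ordered clique. Starting from $w$ gives $R_w$.

Every possibly directed path has an unshielded possibly directed subsequence with the same endpoints. If it starts at $w$, that subsequence is directed in $R_w$. Hence $\preceq$ is reachability by possibly directed paths, it is transitive, and $De_{R_w}(w)=\{v:w\preceq v\}$.

**(F5) Covered edges** (Chickering, 1995, Thm. 2). Two equivalent DAGs are connected, through equivalent DAGs, by reversing one at a time the edges on which they differ. Each reversed edge $u\to v$ satisfies $Pa(v)=Pa(u)\cup\{u\}$ when it is reversed.

**(F6) Gaussian models** (Richardson and Spirtes, 2002, Secs. 7–8). Let $\mathcal N(M)$ be the linear Gaussian model of an ancestral graph $M$. The independences shared by its members are exactly the separations of $M$. The coefficients of the directed edges into $v$ are the regression coefficients of $v$ on $Pa(v)$. Equivalent MAGs have the same model.

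**(F7) Adjustment.** The *causal nodes* are $(De(X)\cap An(Y))\setminus\{X\}$. Their descendants are *forbidden*.

- (a) A set is valid in a DAG iff it has no forbidden node and separates $X$ from $Y$ after the edges from $X$ to causal nodes are deleted (Perković et al., 2018).
- (b) If one set is valid in every DAG represented by a MAG $M$, then every child of $X$ in $An_M(Y)$ is visible (Perković et al., 2018, Thm. 5).
- (c) Delete from $R_X$ the edges out of $X$ that are visible in $\mathcal P$. In the resulting graph, let $Z$ be the nodes joined to $X$ by a collider path within $An(\{X,Y\})$. If $Y$ is not adjacent to $X$ there, and no $v\in Z$ has $X\preceq v$, then $Z$ is valid in every member of $[D]$ (Maathuis and Colombo, 2015, Thms. 3.1 and 4.1).

**(F8) Variances** (Henckel et al., 2022; Rotnitzky and Smucler, 2020). Let $Z\subseteq Z'$ be valid. If $X\perp Z'\setminus Z\mid Z$, then $Z'$ dominates $Z$. If $Y\perp Z'\setminus Z\mid Z\cup\{X\}$, then $Z$ dominates $Z'$.

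**(F9) Faithfulness** (Meek, 1995; Spirtes et al., 2000). Every DAG has a faithful linear Gaussian distribution and a faithful positive binary distribution.

We will often use the following consequence of (F1) and (F2).

**Lemma A.1.** *Let $M$ be a MAG.*

*(a) If $B(w)\subseteq U$, then $w$ has the same edges in $M$ and $M_U$.*

*(b) If $\Delta$ is a district with $\Delta\cup Pa(\Delta)\subseteq U$, then $M$ and $M_U$ have the same edges with an arrowhead in $\Delta$.*

*Proof.* Edges of $M$ within $U$ are kept. Let $u,v\in U$ be non-adjacent in $M$, and put $A=An(\{u,v\})$. They are non-adjacent in $M^a[A]$, so the neighbors of $v$ in $M^a[A]$ separate them.

If $v=w$, these neighbors lie in $MB(w)$. If $v\in\Delta$ and $v\notin An(u)$, then $v$ has no child in $A$, and its neighbors are $mb(v,A)\subseteq\Delta\cup Pa(\Delta)$. In both cases $u$ and $v$ are non-adjacent in $M_U$. ∎

### A.2 Proof of Lem. 4.1

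We first show:

> (∗) If $a\leftrightarrow c\leftarrow\!\!\ast\,a'$ is unshielded in $R$ and $c\in\Delta$, then it is unshielded in $R_U$.

All three nodes are in $U$. By Lem. A.1(b), a new edge would have to be $a\to a'$ with $a'\notin\Delta$. Then $a'\to c$, so $a$ would be an ancestor of its spouse $c$. This proves (∗).

Call an arrowhead on a bidirected edge within $\Delta$ *bad* if it is absent from $\mathcal P_U$. Since $R$ is canonical, any such arrowhead is derived by (F3) on $V$. Consider the first rule application that derives a bad one.

It is not R1 or the first case of R4, since these produce directed edges. For R0, R2 and R3 we have $b\leftrightarrow c$ within $\Delta$ and $c\preceq_U b$.

**R0.** By (∗), the collider is unshielded in $R_U$, so the arrowhead is not bad.

**R2.** Suppose $b\to a\ast\!\!\to c$. Then $a\leftrightarrow c$, since $b\notin An(c)$. But $c\preceq_U b\preceq_U a$, so the earlier arrowhead at $c$ on $a\leftrightarrow c$ is bad.

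Suppose instead $b\ast\!\!\to a\to c$. Then $b\leftrightarrow a$ and $a\preceq_U c\preceq_U b$, so the earlier arrowhead at $a$ is bad.

**R3.** In $R$ the non-collider $b$ is a parent of, say, $a$. Then $a\leftrightarrow c$. By (∗), $a$ and $a'$ are non-adjacent in $R_U$, so R3 also applies on $U$.

**R4, second case.** Here $b$, $c$ and all $c_i$ are in $\Delta$, and $q\in U$. By Lem. A.1(b), an edge between $q$ and $c$ in $R_U$ would be $c\to q$. This contradicts $q\ast\!\!\to c_1\to c$, so $q$ and $c$ are non-adjacent in $R_U$.

Every set separating them contains $c_1$, then $c_2$, and so on up to $c_k$. It therefore omits $b$. By (F2), every MAG equivalent to $R_U$ has $c_k\in An(\{q,c\})$ and $b\notin An(\{q,c\})$. So $b$ is an ancestor of neither $c_k$ nor $c$, and the two arrowheads at $b$ are not bad.

If the arrowhead at $c$ were bad, then $c_k\preceq_U c\preceq_U b$. The earlier arrowhead at $c_k$ on $c_k\leftrightarrow b$ would then be bad.

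Every case is contradictory, so there is no bad arrowhead. ∎

### A.3 Proof of Lem. 4.2

**Soundness.** By Lem. A.1(a), exploring $v$ adds exactly the edges at $v$. Arrowheads of $\mathcal P_{B(v)}$ on these edges are invariant globally, because every MAG of the class has its marginal in the local class. By Lem. 4.1, an edge that is bidirected in $\mathcal P$ is bidirected as soon as it enters $H$.

We now argue by induction over the rule applications. In (O1), suppose $\langle a,b,c\rangle$ were a collider. It would be an unshielded collider within $B(c)$, so $b-c$ would not be plain after exploring $c$. Hence R1 applies.

In (O2), one of the two edges is not bidirected in $\mathcal P$, so $b\preceq a$ or $a\preceq c$. Then $c\preceq b$ would give $c\preceq a$ or $a\preceq b$, respectively. Each contradicts one of the given arrowheads.

Thus all arrowheads of $H$ are invariant. Moreover, every non-plain edge of $H$ has all of its invariant arrowheads.

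**Completeness.** Let $C$ consist of $w$ and the nodes joined to it by plain paths at termination. All of them are explored. Suppose a plain edge within $C$ has an invariant arrowhead. Take the first such arrowhead derived by (F3), say at $c$ on $b-c$. Every arrowhead derived earlier on an edge meeting $C$ is then in $H$.

- For R0, we have $a\in MB(b)$, so exploring $b$ finds the collider.
- For R1, rule (O1) applies.
- For R2, rule (O2) applies.
- For the first case of R4, rule (O2) applies to $b\ast\!\!\to c_k\to c$. The second case produces bidirected edges, which are not plain.
- For R3, fix a MAG $M$ of the class, and let $b\to a$ in it. We may assume $a\notin An(a')$, since otherwise $b\to a'$ and we can exchange the two nodes. The district of $a$ and its parents lie in $B(b)$. By Lem. A.1(b), $a$ and $a'$ are non-adjacent in $M_{B(b)}$. So R3 applies within $B(b)$.

In each case $b-c$ would not be plain, a contradiction.

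Finally, every explored node other than $w$ is reached by a plain edge from an already explored node $v$. That edge is $\circ\!\!-\!\!\circ$ in $\mathcal P_{B(v)}$. So all explored nodes lie in $\mathcal R(w)$. ∎

### A.4 Proof of Lem. 4.3

If $w\perp X\mid Z$ or $w\perp Y\mid Z\cup\{X\}$, integrating out $w$ turns the adjustment formula for $Z\cup\{w\}$ into that for $Z$. So moves preserve validity.

Now let $X\in An_D(Y)$. We use a version of the forbidden projection of Witte et al. (2020). Let $V^0$ consist of $X$, $Y$ and the observed nodes that are not forbidden. Delete the edges from $X$ to causal nodes, and let $G$ be the latent projection of the result onto $V^0$. Then $Y$ has no child in $G$. For disjoint sets $S,Z\subseteq V^0\setminus\{X,Y\}$ we have:

- **(G1)** $Z$ is valid iff $X\perp Y\mid Z$ in $G$. This is (F7a).
- **(G2)** $S\perp X\mid Z$ holds in $D$ iff it holds in $G$, since no causal node is an ancestor of $S\cup Z\cup\{X\}$.
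- **(G3)** $S\perp Y\mid Z\cup\{X\}$ holds in $D$ iff it holds in $G$, since edges out of a conditioned node do not affect separation.
- **(G4)** Every forbidden node is dependent on $X$ given $Z$ in $D$, since it is reached from $X$ by a directed path of forbidden nodes.

Suppose $Z$ and $Z\cup\{w\}$ are both valid. By weak transitivity in $G$, either $w\perp X\mid Z$ or $w\perp Y\mid Z$. In the second case, composition with $X\perp Y\mid Z$ gives $w\perp Y\mid Z\cup\{X\}$. By (G2) and (G3), the two sets differ by a move.

It remains to connect $Z$ and $Z'$ by single-node changes through valid subsets of $Z\cup Z'$. Let $A_0=An_G(\{X,Y\})$. If $Z\not\subseteq A_0$, let $w$ be the last node of $Z\setminus A_0$ in a topological order. Then $w\notin An_G((Z\setminus\{w\})\cup\{X,Y\})$, so $Z\setminus\{w\}$ is valid by (F1). Repeating this reduces $Z$ to $Z\cap A_0$, and likewise $Z'$ to $Z'\cap A_0$.

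For subsets of $A_0$, validity is separation in the fixed graph $G^a[A_0]$, which is preserved by adding nodes. So both reduced sets can be enlarged one node at a time to $(Z\cup Z')\cap A_0$. ∎

### A.5 Proof of Lem. 4.5

We keep the graph $G$ of App. A.4.

**(a)** Let $Z^+=\mathrm{Grow}(Z)$. By (G4), $Z^+\subseteq V^0$. By (G1), (G2) and composition, $X\perp\{Y\}\cup(Z^+\setminus Z)\mid Z$ in $G$. So $Z^+$ is valid, and it dominates $Z$ by (F8). The semi-graphoid axioms and composition also give

> (†) $\mathrm{Grow}(S)=Z^+$ whenever $Z\subseteq S\subseteq Z^+$.

We claim that
$$\Phi(Z)=mb_G(Y,A),\qquad A=An_G(Z^+\cup\{X,Y\}).\tag{1}$$

Let $O=mb_G(Y,A)$, the set of neighbors of $Y$ in $G^a[A]$. Since $Z^+$ separates $X$ from $Y$ in this graph, $X\notin O$. A node of $O\setminus Z^+$ would also be separated from $X$ by $Z^+$, so it would belong to $\mathrm{Grow}(Z^+)=Z^+$. Hence $O\subseteq Z^+$.

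By (F1) and (G3), Shrink keeps a node of $Z^+$ exactly when it is a neighbor of $Y$ in $G^a[A]$. This proves (1).

The set $O$ separates $Y$ from all other nodes of $A$. So $O$ is valid and $Y\perp Z^+\setminus O\mid O\cup\{X\}$. By (F8), $O$ dominates $Z^+$, and hence $Z$.

**(b)** Equation (1) shows:

> (‡) Every node of $\Phi(Z)$ is joined to $Y$ in $G$ by a collider path with interior in $\Phi(Z)$.

When we apply (1) to $O=\Phi(Z)$, the new set $A$ contains these paths. Hence $O\subseteq\Phi(O)\subseteq\mathrm{Grow}(O)$. By (†), $\mathrm{Grow}(\Phi(O))=\mathrm{Grow}(O)$, so $\Phi(\Phi(O))=\Phi(O)$.

**(c)** By (†) it suffices to show $Z\subseteq Z'\subseteq\mathrm{Grow}(Z)$. In each case below we delete edges of $D$ and use (F9) to choose a distribution faithful to the remaining DAG. It is Gaussian in the linear setting and binary in the nonparametric setting. It belongs to the model of $D$.

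*Case 1: $Z\not\subseteq Z'$.* By (‡), we can take a shortest collider path from $Y$, with interior in $Z$, to a node $w\in Z\setminus Z'$. Its interior $C$ lies in $Z\cap Z'$.

Delete all edges of $D$ at nodes of $V^0\setminus(C\cup\{w,Y\})$, which include $X$. Each edge of the path survives in the projection, since it arises from a path with no interior node in $V^0$. So $Y\not\perp w\mid C$. The treatment and all nodes of $(Z\cup Z')\setminus(C\cup\{w\})$ are isolated. Since $Y$ is Gaussian or binary, its conditional mean depends on $w$, and
$$\sigma^2(Z)=\frac{E\,\mathrm{Var}(Y\mid C,w)}{\mathrm{Var}(X)}<\frac{E\,\mathrm{Var}(Y\mid C)}{\mathrm{Var}(X)}=\sigma^2(Z').$$

*Case 2: $Z\subseteq Z'\not\subseteq\mathrm{Grow}(Z)$.* Then $X\not\perp Z'\setminus Z\mid Z$. Delete all edges at $Y$. The dependence survives, because $Y\notin An(Z'\cup\{X\})$.

For $S\in\{Z,Z'\}$, the variance $\sigma^2(S)$ now equals $\mathrm{Var}(Y)/\mathrm{Var}(X\mid S)$ in the linear setting. In the nonparametric setting it equals $\mathrm{Var}(Y)\,E[1/(\pi_S(1-\pi_S))]$. Both are strictly larger for $Z'$. For the second, apply the strict Jensen inequality to $\pi_Z=E[\pi_{Z'}\mid Z]$.

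In either case $Z'$ does not dominate $Z$. ∎

### A.6 Proof of Lem. 4.4

Let $R=R_X$. For a MAG $M$, let $M^-$ be $M$ without its visible edges out of $X$.

**Part 1: $R'$ exists.** Let $K$ be the union of the districts in $R$ of $X$ and of its children. By Lem. A.1(b), $R$ and $R_U$ have the same edges with an arrowhead in $K$.

Make the edges of $\mathcal P_U$ with one arrowhead directed, and orient its buckets along a topological order of $R_U$. The result $L$ differs from $R_U$ only by turning its non-invariant bidirected edges into directed ones. Removing arrowheads creates no collider, so $L$ is canonical by (F4). By Lem. 4.1, no changed edge meets $K$.

Thus $R$, $R_U$ and $L$ have the same edges with an arrowhead in $K$. These include all edges at $X$, so $L$ is a possible choice of $R'$.

The bucket neighbors of $X$ that LocalMarks reports as pointing into $X$ are parents of $X$ in $L$, so they form a clique. Maximum cardinality search, starting with this clique and then $X$, constructs an $R'$.

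**Part 2: proof of (a).** A shortest directed path from $X$ to $v$ in a MAG is unshielded. In an equivalent MAG it therefore has no collider. If $X$ has the same children there, the path is again directed. Hence $De_{R'}(X)=De_{R_U}(X)=De_R(X)\cap U$, and (F4) gives (a).

**Part 3: $(R_U)^-$ and $(R')^-$ have the same separations.** By (F6), $\mathcal N(M^-)$ consists of the members of $\mathcal N(M)$ that satisfy
$$X\perp w\mid Pa_M(w)\setminus\{X\}\quad\text{for all visible children }w.\tag{2}$$
Since $\mathcal N(R_U)=\mathcal N(R')$, it suffices to show that (2) is the same condition for both graphs.

In a witness for $w$, an edge $w\to q$ is impossible, since $q\ast\!\!\to c_1\to w$. So visibility depends only on the edges with an arrowhead in $K$. Hence $R$, $R_U$ and $L$ have the same visible children and the same condition (2).

By (F4) and (F5), we can pass from $L$ to $R'$ through canonical MAGs by reversing edges $u\to v$ with
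$$X\notin\{u,v\},\qquad Pa(v)=Pa(u)\cup\{u\},\qquad Sp(v)=Sp(u).$$

Such a reversal preserves a shortest witness for any child $w$. There are only two ways in which it could affect the witness:

- If $(u,v)=(q,c_1)$, then $k\ge2$ and $q\leftrightarrow c_2$. This gives a shorter witness.
- If $(u,v)=(c_i,w)$, then $i<k$ and $c_{i+1}\leftrightarrow w$. This contradicts $c_{i+1}\to w$.

The inverse reversal is of the same kind, so the set of visible children does not change.

Before the reversal, a witness for $u$ is also a witness for $v$. Indeed, $Pa(u)\subseteq Pa(v)$, and $q\ast\!\!\to v$ would imply $q\ast\!\!\to u$. After the reversal the converse holds. So both or neither of $u,v$ are visible children.

If neither is, (2) is unchanged. If both are, let $Q=Pa(u)\setminus\{X\}$ before the reversal. The two statements for $u$ and $v$ in (2) are jointly equivalent to $X\perp\{u,v\}\mid Q$, both before and after it. This completes Part 3.

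**Part 4: (C) as a separation.** Let $M$ be a MAG with $X\in A=An_M(Y)$. Note that $A=An_{M^-}(\{X,Y\})$. We show two facts.

*(i) If (C) holds, then $Z_M$ separates $X$ from $Y$ in $M^-$ and is valid in $M$.*

In $M^-$ the node $X$ has no child in $A$. Its neighbors in the augmented graph on $A$ are thus $Z_M$, and $Y\notin Z_M$. The same holds if we delete only the edges from $X$ to causal nodes, so (F7a) gives validity.

*(ii) If a set $Z$ without causal nodes separates $X$ from $Y$ in $M^-$, then (C) holds.*

A child in $A$ that is not visible would give an open directed path. Suppose $Z_M$ contained a descendant of $X$. Then the district of $X$ within $A$ would contain a descendant $d\ne X$. In the augmented graph, $X$ is adjacent to $d$, and $d$ is joined to $Y$ by a directed path of causal nodes. This path avoids $Z$, contradicting (F1).

From now on let $Y\in U$ and $X\preceq Y$.

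**Part 5: the effect is adjustable iff (C) holds in $R$, and then $Z_R$ is valid throughout $[D]$.**

Suppose $Z$ is valid throughout $[D]$. By (F7b), all edges of $R$ from $X$ to causal nodes are absent from $R^-$. By (F7a), $Z$ has no causal node and separates $X$ from $Y$ in $R^-$. So (C) holds by Part 4(ii).

For the converse, we first check that an edge $X\to w$ visible in $R$ is visible in $\mathcal P$. Take a shortest witness. Its bidirected edges are invariant. So is the arrowhead at $c_1$ on its first edge. For $k=1$ this follows from the choice of $R$. For $k\ge2$, failure would mean $q\circ\!\!-\!\!\circ c_1$, and (F4) would give $q\leftrightarrow c_2$ and a shorter witness.

Every set separating $q$ from $w$ contains all the $c_i$. If an equivalent MAG had $w\ast\!\!\to c_i$, the path $q\ast\!\!\to c_1\leftrightarrow\dots\leftrightarrow c_i\leftarrow\!\!\ast\,w$ would be open given such a set. Hence every edge $c_i\to w$ is invariant, and the witness is present in $\mathcal P$.

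The graph in (F7c) is therefore $R^-$. Under (C), the set there is $Z_R$, and $Y$ is not adjacent to $X$. By (F4), $Z_R$ contains no $v$ with $X\preceq v$. So $Z_R$ is valid throughout $[D]$.

**Part 6: proof of (b).** The graphs $R$ and $R_U$ have the same ancestral relations on $U$ and the same edges with an arrowhead in $K$. So $Z_R=Z_{R_U}$, and (C) holds in $R$ iff it holds in $R_U$.

By Part 4, (C) holds in a MAG $M$ iff some set of non-descendants of $X$ separates $X$ from $Y$ in $M^-$. By Parts 2 and 3, this property is the same for $R_U$ and $R'$. Together with Part 5, this proves the criterion.

Suppose it holds. Then $Z_R$ and $Z_{R'}$ both consist of non-descendants of $X$ in $R'$, and both separate $X$ from $Y$ in $(R')^-$. For such sets, edges from $X$ to non-causal nodes are irrelevant by (F1). So both sets are valid in $R'$.

Lem. 4.3, applied to $R'$, connects them by moves. These moves rest on independences within $U$, which hold in every member of $[D]$. Since $Z_R$ is valid throughout $[D]$, so is $Z_{R'}$.

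Finally, a directed path in $R$ shows that $X\not\perp Y\mid Z_R$. In a DAG with $X\notin An(Y)$, every valid set separates $X$ from $Y$. So $X\in An(Y)$ in all members of $[D]$. By Lem. 4.3, the valid sets of each member are exactly those reachable from $Z_R$ by moves. ∎

### A.7 Proof of Thm. 4.1

**(a)** This follows from Lems. 4.2 and 4.4.

**(b)** By Lems. 4.4 and 4.5(b), $Z^*$ is a fixed point. If $Z'$ dominates $Z^*$, Lem. 4.5(c) gives $Z^*\subseteq Z'$ and $Z^*=\Phi(Z')$. Then $Z^*$ dominates $Z'$ by Lem. 4.5(a), so $Z^*$ is admissible. Taking $Z'$ optimal proves the rest.

**(c)** We first show that $F_w=De_{R_w}(w)$. On $B(w)$ this is Lem. 4.4(a) with $w$ in place of $X$. A descendant outside $B(w)$ is dependent on $w$ given $N_w$ through a directed path.

For non-descendants, let $A$ consist of $w$ and all its non-descendants in $R_w$. This set is closed under ancestors, $w$ has no child in it, and $mb(w,A)\subseteq N_w\subseteq A$. By (F1), $N_w$ separates $w$ from every non-descendant outside $B(w)$.

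If $Y\in F_w$, then $w$ is a causal node of $R_w$, so all of $F_w$ is forbidden in $R_w$. All members of $[D]$ have the same valid sets, so no valid set meets $F$.

Conversely, every forbidden node of $R=R_X$ descends from a child $w\in An_R(Y)$ of $X$. This child is visible, so $X\to w$ is invariant by Part 5 of App. A.6. Moreover, $Y\in De_R(w)\subseteq F_w$. Hence $F$ contains all forbidden nodes of $R$.

Put $S=V\setminus(F\cup\{X\})$, and let $Z$ be a fixed point. Then $Z\subseteq S$, and $Z$ is also a fixed point for $R$. Form the graph $G$ of App. A.4 from $R$; it contains $S$. By (‡), each $v\in Z$ has a path to $Y$ in $G$ that is open given $(S\setminus\{v\})\cup\{X\}$. By (G3), $v\in T$.

So all fixed points, including $Z^*$, are subsets of $T$. By Lem. 4.3, Step 4 visits exactly the valid subsets of $T$. Therefore $\mathcal Z$ is the set of all fixed points.

Every valid set $Z$ is dominated by $\Phi(\Phi(Z))\in\mathcal Z$. If $Z'\in\mathcal Z$ dominates $Z\in\mathcal Z$, then $Z'=\Phi(Z')=Z$ by Lem. 4.5(c). These two facts and (b) give the last claim of (c).

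**(d)** A Markov blanket costs fewer than $n$ tests. A set of at most $m+2$ nodes admits at most $(m+2)^22^m$ distinct tests. Steps 1 and 2 find at most $r$ blankets and learn at most $r+1$ PAGs on such sets. Step 3 uses fewer than $4n$ tests.

Step 4 considers at most $m$ neighbors of $X$. Each costs one call of LocalMarks and fewer than $n$ further tests. Computing $T$ costs fewer than $n$ tests. Each of the at most $2^t$ visited sets costs at most $2t$ tests for moves and $2n$ for $\Phi$. ∎

### A.8 Proof of Thm. 5.1

Take nodes $e,a,b,X,Y$ and a set $W$ of $n-5$ further nodes. For $S\subseteq W$, let $G_S$ have the following edges:

- $e\to X\leftarrow a$ and $X\to b\to Y$;
- a complete DAG on $W\cup\{a\}$, ordered with $S$ first, then $a$, then $W\setminus S$;
- $w\to Y$ for $w\in S$, and $w\leftrightarrow Y$ for $w\in W\setminus S$.

Let $G_S^+$ be $G_S$ with the additional edge $a\to Y$. The DAG of the theorem is $G_W^+$.

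All these graphs are ancestral. They are also maximal. An inducing path between non-adjacent nodes needs two interior nodes that are joined by a bidirected edge and are ancestors of the endpoints. Here every bidirected edge contains the childless node $Y$.

**(a)** In each graph $MB(X)=\{e,a,b\}$. The local PAG has arrowheads from $e$ and $a$ into $X$, and the visible edge $X\to b$. So $r=1$, $m=3$, and (C) holds.

In $G_W^+$, an optimal set exists because there are no hidden variables. There $F=\{b,Y\}$ and $T=W\cup\{a\}$, so $t=n-4$. Thm. 4.1 gives (a).

**(b)** We use three claims.

*Claim 1: every $G_S^+$ is Markov equivalent to $G_W^+$.*

The adjacencies agree. In both graphs the unshielded colliders are $\langle e,X,a\rangle$ and $\langle b,Y,v\rangle$ for $v\in W\cup\{a\}$.

A discriminated collider lies between two bidirected edges. It would therefore be $Y$, with $c_k,c\in W\setminus S$. The node preceding $c_k$ on the path would be a parent of $c_k$ in the clique. It is then not a collider, so it must be the endpoint $q$. But it is adjacent to $c$, a contradiction. So neither graph has a discriminated collider, and (F2) proves the claim.

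*Claim 2: $G_S$ and $G_S^+$ agree on every test whose conditioning set $Z$ has $Z\cap W\ne S$.*

Since $G_S$ is a subgraph of $G_S^+$, it suffices to remove the occurrences of $a\to Y$ from an open walk, one at a time.

If some $w\in(Z\cap W)\setminus S$ exists, replace the edge by $a\to w\leftrightarrow Y$. Otherwise there is some $w\in S\setminus Z$. If the occurrence is part of $w'\to a\to Y$, replace this segment by $w'\to Y$. If it is not, replace the edge by $a\leftarrow w\to Y$.

Every retained node keeps its collider status, and any inserted node is open. So the walk stays open.

*Claim 3: for $S\ne W$, the graph $G_S$ has no optimal set.*

The set $S$ is valid by (F1) and (G1). Every node outside $S\cup\{X,Y\}$ is dependent on $X$ given $S$, so $\mathrm{Grow}(S)=S$. Equation (1) then gives $\Phi(S)=S$.

The set $W\cup\{a\}$ is also valid. Since $a\to w\leftrightarrow Y$ for $w\in W\setminus S$, Eq. (1) shows that it is a second fixed point. The claim follows from Thm. 4.1(c).

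Now run the algorithm on $G_W^+$, and suppose it performs fewer than $2^{n-5}-1$ tests. Then some $S\subsetneq W$ differs from $Z\cap W$ for every conditioning set $Z$ it used. By Claims 1 and 2, it receives the same answers on $G_S$ and returns the same output.

However, $G_W^+$ has an optimal set and an edge between $a$ and $Y$, while $G_S$ has neither. The algorithm is therefore wrong on one of the two graphs. ∎
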